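# Steiner Trees Are Strictly Easier to Approximate in Covering Instances, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical hardness proof for the Steiner tree problem encodes set cover in a quasi-bipartite graph. It produces a *covering instance*: one terminal, the root, is a nearest neighbor of every non-terminal, and every edge not incident with the root joins a terminal to a non-terminal. We prove that there is an absolute constant $\delta>0$ such that every algorithm with performance ratio $\rho$ in general graphs yields an algorithm with ratio $\max\{1,\rho-\delta\}$ in covering instances. Degrees and edge lengths are otherwise arbitrary. Unless P = NP, the two approximation thresholds therefore differ, and no reduction to covering instances can give the optimal lower bound. We also obtain such a separation for bipartite graphs of sufficiently large girth, with unit lengths and the terminals forming one side. Whether all uniformly quasi-bipartite instances are easier than the general case remains open.

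**Keywords:** Approximation algorithms, gap amplification, hardness of approximation, set cover, Steiner tree problem in graphs.

## 1 Introduction

An instance of the Steiner tree problem consists of a connected graph $G=(V,E)$ with positive rational edge lengths and a set $R\subseteq V$ of *terminals*. The task is to find a shortest tree in $G$ that contains $R$. The *threshold* of a class of instances is the infimum of the performance ratios which polynomial time algorithms achieve on it. We write $\alpha$ for the threshold of the general problem.

The upper bound on $\alpha$ has moved from $1.55$ [17] to $\ln 4$ [3], and recently below $\ln 4$ [12] and down to $1.288$ [14]. If P ≠ NP, then $\alpha\geqslant 96/95$ [5].

An instance is *quasi-bipartite* if no two non-terminals are adjacent. It is *uniformly* quasi-bipartite if, in addition, the edges at each non-terminal are equally long. Gröpl, Hougardy, Nierhoff and Prömel [9] observed that the lower bounds of their time all came from such instances, and gave a $73/60$ approximation for them. They raised the question whether this case can be approximated better than the general one. They also suggested using the tight lower bounds for set cover to learn more about Steiner trees. For quasi-bipartite instances we now have the ratio $73/60+\varepsilon$ [3] and the lower bound $128/127$ [5]. Since the two intervals overlap, these numbers do not answer the question.

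In this article we separate thresholds without computing them. We call an instance a *covering instance* if it has a terminal $r$, the *root*, such that

- the sets $V\setminus R$ and $R\setminus\{r\}$ are stable, and
- every non-terminal $v$ is adjacent to $r$, and $rv$ is a shortest edge at $v$.

Karp's reduction [13] in its usual form (see [8]) produces covering instances. So does the reduction from vertex cover [2], if its non-terminals are joined to a root instead of to each other. Covering instances amount to facility location in which no opening cost exceeds a service cost of the same facility. This problem was studied by Nutov and Shalom [15].

Our main result, Theorem 5.2, turns any algorithm with ratio $\rho$ for general graphs into one with ratio $\max\{1,\rho-\delta\}$ for covering instances. Here $\delta>0$ is a very small absolute constant. If P ≠ NP, the threshold of covering instances is thus at most $\alpha-\delta$. Moreover, every lower bound that is proved with covering instances, now or later, can be raised by $\delta$ for general graphs.

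Under the same assumption we separate two more classes from the general case. In the first, the edges at some terminal have total length $O(\mathrm{opt})$ and make up a constant fraction of an optimal tree (Theorem 3.2). The second consists of the unit length bipartite graphs of large girth in which $R$ is one side (Theorem 6.1). To our knowledge, no class that contains the set cover instances had been separated from the general problem before. We do not settle the question of [9] for all uniformly quasi-bipartite instances.

The method is to glue many copies of the input together at the root and to let the copies share small parts of their edges. The pattern of possible sharing is taken from Feige's hard instances for maximum coverage [6]. An approximation algorithm for the resulting graph must either solve the coverage instance or make up for its failure by finding better trees in the copies. We choose coverage instances whose solutions would reveal an optimal tree of the input, so both outcomes are useful.

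## 2 Algorithm `Solve-or-Save`

We write $|H|$ for the length of an edge set $H$, $\#X$ for the cardinality of $X$, and $\mathrm{opt}$ for the optimal length in the input instance $I$. A multiset of edges that connects all terminals contains a Steiner tree, and we pass to such a tree without comment. All constants that we choose are rational.

Throughout, `Approx` is an algorithm with performance ratio $\rho\geqslant 1$ in general graphs. We use it as a black box, and running times count a call as one step. By also running the minimum spanning tree heuristic, we may assume $\rho\leqslant 2$.

A *test* is a deterministic polynomial time procedure that may call `Approx`. It receives $I$, a Boolean formula $\varphi$, and possibly further data. It returns a Steiner tree $T$ for $I$ and either accepts or rejects $\varphi$. It must reject every unsatisfiable formula. We say that the test *guarantees* a bound on $|T|$ if this bound holds whenever a satisfiable formula is rejected.

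Polynomially many tests can be *combined*: we accept if one of them accepts, and return the shortest of their trees. The combined test has the guarantees of all its parts.

Let `Exact` be a polynomial time algorithm that finds an optimal Steiner tree with an oracle for satisfiability. It may, for example, determine $\mathrm{opt}$ by binary search and then fix the edges one by one. We stop it when it exceeds its time bound. The algorithm in Figure 1 lets a test stand in for the oracle. A related use of the errors of a would-be satisfiability solver appears in [11].

```
Input  an instance I
T ← any Steiner tree for I
Run Exact on I. Whenever it asks about a formula φ:
      Run the test on (I, φ)
      If the tree of the test is shorter than T, replace T by it
      Answer "satisfiable" if and only if the test accepts
If Exact returns a Steiner tree shorter than T, replace T by it
Output  T
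```

Figure 1: Algorithm `Solve-or-Save`.

**Lemma 2.1**
*If the test guarantees $|T|\leqslant(\rho-\delta)\,\mathrm{opt}$ on $I$, then* `Solve-or-Save` *returns a Steiner tree of length at most $\max\{1,\rho-\delta\}\,\mathrm{opt}$ in polynomial time.*

*Proof.* If all answers are correct, `Exact` returns an optimal tree. Otherwise the test has rejected a satisfiable formula, and its guarantee applies. □

Our tests use the following form of Feige's theorem [6]. Bounds of this kind for every number of sets also appear in [7, 10]. We include a proof because we need all sets to have the same constant size.

**Lemma 2.2**
*For every $\varepsilon\in(0,1)$ there are an integer $m$ and a polynomial time algorithm that maps a formula $\varphi$ to an indexed family $\mathcal E$ of $m$-element subsets of a set $[N]=\{1,\dots,N\}$, with the following properties.*

*(a) If $\varphi$ is satisfiable, then $N/m$ members of $\mathcal E$ partition $[N]$.*

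*(b) Otherwise, for every $t\geqslant0$, any $tN/m$ members of $\mathcal E$ cover at most $(1-e^{-t}+\varepsilon)N$ elements.*

*Proof.* We use the standard consequence of the PCP theorem and parallel repetition [1, 6, 16]. For every fixed $s>0$, we can map $\varphi$ in polynomial time to a biregular graph with sides $A,B$ and constant degrees $d_A,d_B$. Each edge $ab$ carries a map $\pi_{ab}\colon\Sigma_A\to\Sigma_B$ between alphabets of constant size. A labeling of the vertices *satisfies* $ab$ if $\pi_{ab}$ sends the label of $a$ to that of $b$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise none satisfies more than a fraction $s$.

Let $q\geqslant2$ be a constant. The elements are the tuples $(b,a_1,\dots,a_q,x)$, where $b\in B$, the $a_j$ are neighbors of $b$ (not necessarily distinct), and $x\colon\Sigma_B\to[q]$. For $a\in A$ and $\sigma\in\Sigma_A$, the set $E(a,\sigma)$ contains the elements such that $a_j=a$ and $x(\pi_{ab}(\sigma))=j$ for some $j$. This $j$ is unique. Hence every set has $m:=d_Ad_B^{\,q-1}q^{\#\Sigma_B}$ elements, and $N=m\,\#A$.

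Suppose that a labeling $\sigma$ satisfies all edges. Then $(b,a_1,\dots,a_q,x)$ lies in $E(a,\sigma_a)$ exactly for $a=a_{x(\sigma_b)}$. This proves (a).

For (b) we may assume $t\leqslant t_0:=\ln(1/\varepsilon)$. Let $\Lambda(a)$ be the list of all $\sigma$ for which $E(a,\sigma)$ was chosen. The average size of a list is $t$. Take a uniformly random element, and let $P_j:=\pi_{a_jb}(\Lambda(a_j))$. If the $P_j$ are pairwise disjoint, the probability over $x$ of being uncovered is at least $(1-1/q)^{\sum_j\#\Lambda(a_j)}$. Each $a_j$ is uniform in $A$. By Jensen's inequality, the uncovered fraction is at least
$$(1-1/q)^{qt}-\Pr[\text{two of the }P_j\text{ intersect}].$$

One of the $q$ lists has more than $\ell$ entries with probability at most $qt_0/\ell$. Now label each $a$ by a random entry of its list. Independently, label each $b$ by the projection of a random entry of the list of a random neighbor. Where a list is empty, use any label. Since this labeling satisfies at most a fraction $s$ of the edges, we have for $j\ne j'$
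$$\Pr\big[P_j\cap P_{j'}\neq\emptyset \text{ and } \#\Lambda(a_j),\#\Lambda(a_{j'})\leqslant\ell\big]\leqslant \ell^2s .$$
So the uncovered fraction is at least $(1-1/q)^{qt}-qt_0/\ell-q^2\ell^2s$. Choosing first $q$, then $\ell$, and then $s$, we make this at least $e^{-t}-\varepsilon$ for all $t\leqslant t_0$. □

For $0<\tau\leqslant g$, the function $g(1-e^{-t})-\tau t$ is largest at $t=\ln(g/\tau)$. If $\varphi$ is unsatisfiable, every subfamily $\mathcal F\subseteq\mathcal E$ therefore satisfies
$$g\cdot\#\bigcup\mathcal F-\tau m\cdot\#\mathcal F\;\leqslant\;\big(g-\tau-\tau\ln(g/\tau)+g\varepsilon\big)N. \tag{1}$$

## 3 Sharing Edges at the Root

Our first test works in arbitrary graphs. It needs a list of edges at one terminal, of which a short tree uses a constant fraction.

**Lemma 3.1**
*For every $\beta\in(0,1]$ there are $\gamma(\beta)\in(0,1)$ and a test with the following property. Given a terminal $r$ and a set $L$ of edges incident with $r$, it guarantees*
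$$|T|\leqslant\rho|H|-\gamma(\beta)|L|$$
*for every Steiner tree $H$ with $|H\cap L|\geqslant\beta|L|$.*

*Proof.* Let $\theta:=\beta/2$, and apply Lemma 2.2 to $\varphi$ with $\varepsilon:=\beta^2/8$. Take $N$ copies of $I$ and identify their copies of $r$. We write $v^i$ for the $i$-th copy of a vertex $v$.

For an edge $rv\in L$ of length $f_v$, let $\eta_v:=f_v/(2m)$. For each $E\in\mathcal E$ we add a non-terminal $(v,E)$, called a *hub*. It is joined to $r$ by an edge of length $(1-\theta)m\eta_v$, and to each $v^i$ with $i\in E$ by an edge of length $f_v-\eta_v$. The edge to $r$ is a shortest edge at the hub. Let $T'$ be the tree that `Approx` returns for this instance.

Root $T'$ at $r$. Whenever the parent of a vertex $v^i$ is a hub, replace its parent edge by $rv^i$, at an extra cost of $\eta_v$. Then delete all hubs, which removes their parent edges. Every remaining vertex other than $r$ has its parent in its own copy, so we obtain $N$ Steiner trees $T_1,\dots,T_N$ for $I$. If $\mathcal F_v$ is the family of all $E$ with $(v,E)$ in $T'$, then
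$$\sum_{i=1}^N|T_i|\leqslant|T'|+\sum_{rv\in L}\eta_v\Big(\#\bigcup\mathcal F_v-(1-\theta)m\,\#\mathcal F_v\Big).$$
The test returns the shortest $T_i$ as $T$. It rejects if and only if
$$|T|\leqslant\frac{|T'|}{N}+\frac{3\beta^2}{16m}|L|. \tag{2}$$

Let $\varphi$ be unsatisfiable. By (1), each bracket above is at most
$$\big(\theta+(1-\theta)\ln(1-\theta)+\varepsilon\big)N\leqslant(\theta^2+\varepsilon)N=\tfrac38\beta^2N .$$
So (2) holds and the test rejects.

Let $\varphi$ be satisfiable, and take $H$ in every copy. For each $rv\in H\cap L$, replace the $N$ copies of $rv$ by the hubs $(v,E)$ of a partition of $[N]$, together with all their edges. This saves $N\theta\eta_v$. Since $\rho\geqslant1$,
$$\frac{|T'|}{N}\leqslant\rho\Big(|H|-\frac{\theta\,|H\cap L|}{2m}\Big)\leqslant\rho|H|-\frac{\beta^2}{4m}|L| .$$
If the test rejects, (2) gives the claim with $\gamma(\beta):=\beta^2/(16m)$. □

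For $C\geqslant1$, call an instance *$C$-rooted* if it has a terminal whose incident edges have total length at most $C\cdot\mathrm{opt}$ and contribute at least $\mathrm{opt}/C$ to some optimal tree.

**Theorem 3.2**
*For every $C\geqslant 1$ there is $\delta_C>0$ such that a $\rho$-approximation algorithm for general graphs yields a $\max\{1,\rho-\delta_C\}$-approximation algorithm for $C$-rooted instances. Unless* P = NP, *their threshold is smaller than $\alpha$.*

*Proof.* Combine the tests of Lemma 3.1 over all terminals $r$, with $\beta=1/C^2$ and $L$ the set of all edges at $r$. Lemma 2.1 gives the first claim with $\delta_C:=\gamma(\beta)/C$. The second follows since $\alpha>1$ unless P = NP [5]. □

## 4 Probes

A covering instance may have far more non-terminals than an optimal tree uses. Then the list of all edges at the root is too long for Lemma 3.1. In this section we attach the savings to terminals instead.

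Let $I$ be a covering instance. We call the terminals in $U:=R\setminus\{r\}$ *clients*. For a non-terminal $v$ and a client $u$, let $f_v$ and $c_{vu}$ be the lengths of $rv$ and $vu$. The *weight* $w_u$ is the distance from $r$ to $u$. We write $w(X)$ for the weight of $X\subseteq U$ and put $W:=w(U)$.

A Steiner tree, rooted at $r$, is *flat* if all its non-terminals are children of $r$. Its clients are then leaves. Any Steiner tree can be made flat at no cost, by replacing the parent edge of each non-terminal $v$ by $rv$.

We give each client $u$ an edge $ru$ of length $w_u$, which stands for a shortest path, and delete all edges $vu$ with $c_{vu}\geqslant w_u$. This does not change the optimum. Every remaining edge $vu$ satisfies
$$f_v\leqslant c_{vu}<w_u\leqslant f_v+c_{vu}\leqslant 2c_{vu}. \tag{3}$$
Moreover, $\mathrm{opt}\leqslant W$. We assume this normal form in Sections 4 and 5.

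A *probe* $\Gamma=(Z,s)$ consists of a set $Z$ of clients and a number $s>0$. It comes with a tree $Y_\Gamma$ that connects $Z$ to $r$. There are two types.

- *Single probes.* Here $Z=\{z\}$, and $Y_\Gamma$ is the edge $rz$. A non-terminal neighbor $v$ of $z$ is *admissible* for $z$ if $f_v\geqslant s$ and $f_v+c_{vz}\geqslant w_z+s$.
- *Double probes.* Here $Z=\{z,z'\}$, and we require a star $Y_\Gamma$ with leaves $r,z,z'$ and length at most $w_z+w_{z'}-s$. For either client, a non-terminal neighbor $v$ is *admissible* if $f_v\geqslant s$.

For both types, every choice of admissible vertices $v_z$ satisfies
$$|Y_\Gamma|\leqslant\sum_{z\in Z}(f_{v_z}+c_{v_zz})-s. \tag{4}$$

The *mass* of $\Gamma$ is $\mu(\Gamma):=s\,\#Z$, and $\mu(\mathcal P)$ is the total mass of a family $\mathcal P$ of probes. The *sites* of $\mathcal P$ are the pairs $(\Gamma,z)$ with $\Gamma=(Z,s)\in\mathcal P$ and $z\in Z$. Given a flat tree $H$, we say that this site *lies at* the parent of $z$. A probe of $\mathcal P$ is *$D$-fit* for $H$ if its sites lie at distinct admissible vertices, and at most $D$ sites of $\mathcal P$ lie at each of these vertices.

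**Lemma 4.1**
*There are an absolute constant $\gamma_0>0$ and a test with the following property. Given a covering instance and a family $\mathcal P$ of probes, it guarantees $|T|\leqslant\rho|H|-\gamma_0\,\mu(\mathcal P)$ for every flat tree $H$ whose $1$-fit probes have mass at least $0.95\,\mu(\mathcal P)$.*

*Proof.* Apply Lemma 2.2 with $\varepsilon:=1/200$, and again glue $N$ copies of $I$ together at $r$. For a probe $\Gamma=(Z,s)$ let $\eta:=s/(4m)$. For each $E\in\mathcal E$ we add a hub $h=(\Gamma,E)$, joined to $r$ by an edge of length $m\eta\,\#Z/2$. For each $i\in E$, each $z\in Z$ and each $v$ admissible for $z$, we add a *junction* $p$ with three edges:
$$|ph|=f_v-\eta,\qquad|pv^i|=\eta,\qquad|pz^i|=c_{vz}-\eta .$$
Hubs and junctions are non-terminals, and all lengths are positive. Since $|hr|\leqslant s/4\leqslant f_v-\eta$, the edge $hr$ is a shortest edge at $h$.

Let $T'$ be the tree returned by `Approx`, rooted at $r$. The *bundle* of a junction $p$ in $T'$ consists of the parent edge of $p$ and the edges to those of $v^i,z^i$ that are children of $p$. The bundles are disjoint and contain no parent edge of a hub. We delete the parent edges of all hubs, and all bundles in which neither $v^i$ nor $z^i$ is a child. The other bundles are replaced as follows.

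| Parent of $p$ | Children among $v^i,z^i$ | Length of bundle | Replacement | Extra cost |
|---|---|---|---|---|
| $v^i$ | $z^i$ | $c_{vz}$ | $v^iz^i$ | $0$ |
| $z^i$ | $v^i$ | $c_{vz}$ | $rv^i$ | $\leqslant0$ |
| $h$ | $v^i$ | $f_v$ | $rv^i$ | $0$ |
| $h$ | $v^i,z^i$ | $f_v+c_{vz}-\eta$ | $rv^i,\ v^iz^i$ | $\eta$ |
| $h$ | $z^i$ | $f_v+c_{vz}-2\eta$ | $rv^i,\ v^iz^i$ | $2\eta$ |

There is one exception. Suppose that for some $\Gamma$ and $i$, every $z^i$ with $z\in Z$ is the child of a junction of $\Gamma$ as in the last row. Then we replace these bundles together by the $i$-th copy of $Y_\Gamma$. By (4), this lowers their extra cost by at least $s\geqslant\eta$.

Consider a vertex of $T'$, other than $r$, that belongs to a copy of $I$. Either its replacement edges connect it to $r$, or it is joined to a vertex of the same copy that had smaller depth in $T'$. By induction on the depth, we obtain Steiner trees $T_1,\dots,T_N$ for $I$.

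Each $z^i$ has only one parent. So the extra cost caused by $\Gamma$ in copy $i$ is at most
$$(2\,\#Z-1)\,\eta\leqslant\tfrac32\,\eta\,\#Z .$$
Let $\mathcal F_\Gamma$ be the family of all $E$ with $(\Gamma,E)$ in $T'$. The extra cost can be positive only if $i\in\bigcup\mathcal F_\Gamma$. As $\eta\,\#Z=\mu(\Gamma)/(4m)$, we get
$$\sum_{i=1}^N|T_i|\leqslant|T'|+\sum_{\Gamma\in\mathcal P}\frac{\mu(\Gamma)}{4m}\Big(\frac32\,\#\bigcup\mathcal F_\Gamma-\frac m2\,\#\mathcal F_\Gamma\Big).$$
The test returns the shortest $T_i$ as $T$. It rejects if and only if
$$|T|\leqslant\frac{|T'|}{N}+0.46\,\frac{\mu(\mathcal P)}{4m}. \tag{5}$$

If $\varphi$ is unsatisfiable, (1) bounds each bracket by $(1-\frac12\ln3+\frac{3}{400})N<0.46N$, so the test rejects.

Let $\varphi$ be satisfiable, and take $H$ in every copy. For each $1$-fit probe $\Gamma$, join the hubs $(\Gamma,E)$ of a partition of $[N]$ to $r$. For each $z\in Z$ with parent $v$, and each $i$, replace $rv^i$ and $v^iz^i$ by the three edges of the corresponding junction. No other site lies at $v$, so these replacements do not interfere. The probe saves
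$$N\eta\,\#Z-\frac Nm\cdot\frac{m\eta\,\#Z}{2}=\frac N2\cdot\frac{\mu(\Gamma)}{4m}.$$
Hence $|T'|/N\leqslant\rho|H|-0.475\,\mu(\mathcal P)/(4m)$. If the test rejects, (5) gives the claim with $\gamma_0:=0.015/(4m)$. □

**Lemma 4.2**
*For every integer $D\geqslant1$ there are $\gamma'(D)>0$ and a test with the following property. Given a covering instance and a family $\mathcal P$ of probes, it guarantees $|T|\leqslant\rho|H|-\gamma'(D)\,\mu(\mathcal P)$ for every flat tree $H$ whose $D$-fit probes have mass at least $0.97\,\mu(\mathcal P)$.*

*Proof.* Number the probes, and let $q$ be the least prime with $q\geqslant\max\{\#\mathcal P,200D\}$. For $x,y\in\mathbb Z_q$, let $\mathcal P_{xy}$ contain the $j$-th probe if $(xj+y)\bmod q<\lfloor q/(200D)\rfloor$. We combine the tests of Lemma 4.1 for these $q^2$ families.

For random $x,y$, the probes are selected pairwise independently, with a common probability $p$ between $1/(400D)$ and $1/(200D)$. A selected $D$-fit probe is $1$-fit in $\mathcal P_{xy}$ unless one of at most $2D$ other probes is selected too. This has conditional probability at most $0.01$. Let $\mu_{xy}$ be the mass of the $1$-fit probes of $\mathcal P_{xy}$. Then
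$$\mathbb E\big[\mu_{xy}-0.95\,\mu(\mathcal P_{xy})\big]\geqslant(0.97\cdot0.99-0.95)\,p\,\mu(\mathcal P)\geqslant\frac{\mu(\mathcal P)}{40000D}.$$
Some family $\mathcal P_{xy}$ attains at least the expectation. It satisfies the hypothesis of Lemma 4.1 and has mass at least $\mu(\mathcal P)/(40000D)$. So we can take $\gamma'(D):=\gamma_0/(40000D)$. □

## 5 Performance Analysis

We now show that every covering instance is handled by one of our tests. For the analysis, fix an optimal flat tree $H$. The tests do not know $H$.

The *star* of a non-terminal $v$ of $H$ is the set $K_v$ of its children. For $\kappa\in(0,1)$, we call this star and its clients *$\kappa$-regular* if
$$f_v\geqslant\kappa\,w(K_v)\qquad\text{and}\qquad w_u-c_{vu}\geqslant\kappa\,w(K_v)\ \text{ for all }u\in K_v .$$
A client whose parent is $r$ is not regular. In a $\kappa$-regular star, every client has weight at least $\kappa\,w(K_v)$, and so $\#K_v\leqslant1/\kappa$. Regularity is preserved when $\kappa$ decreases.

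**Lemma 5.1**
*For every $a\in(0,1)$ there are $\kappa(a),\delta(a)\in(0,1)$ and a test for covering instances with the following property. If the clients that are not $\kappa(a)$-regular have weight at least $aW$, it guarantees $|T|\leqslant\rho\,\mathrm{opt}-\delta(a)W$.*

*Proof.* With $\gamma$ from Lemma 3.1, put
$$\gamma_1:=\gamma(a/4),\quad k:=\frac{8}{\gamma_1},\quad\lambda:=\frac{\gamma_1}{16k},\quad\gamma_2:=\gamma(\lambda a/2),\quad\kappa:=\min\Big\{\lambda,\frac{\gamma_2}{4}\Big\}.$$
Call a star *thin* if $f_v<\lambda\,w(K_v)$. We combine two tests, one for each of the following cases.

*Case 1: The clients that have parent $r$ or lie in thin stars have weight at least $aW/2$.*

We use a greedy step with scaled opening costs, as in facility location [4]. Start with $d_u:=w_u$ for all $u$, and scan the non-terminals once. If $\sum_u\max\{0,d_u-c_{vu}\}>kf_v$, where $u$ runs over the clients adjacent to $v$, we *buy* $v$ and replace these $d_u$ by $\min\{d_u,c_{vu}\}$. The edges from $r$ to the bought vertices have total length at most $W/k$. At the end,
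$$\sum_u\max\{0,d_u-c_{vu}\}\leqslant kf_v\quad\text{for every }v, \tag{6}$$
and $w_u/2\leqslant d_u\leqslant w_u$ by (3).

Let $I'$ be the instance in which each edge $ru$ has length $d_u$. By adding the bought vertices, a Steiner tree for $I'$ becomes one for $I$ at an extra cost of at most $W/k$. Let $L$ consist of all edges $ru$ with $u\in U$. In $I'$ we have $W/2\leqslant|L|\leqslant W$.

Obtain $H'$ from $H$ by attaching all clients of thin stars directly to $r$. By (6), its length in $I'$ is at most $\mathrm{opt}+k\lambda W$. Also $|H'\cap L|\geqslant aW/4\geqslant(a/4)|L|$. We apply Lemma 3.1 to $I'$ and convert the tree back. This guarantees
$$|T|\leqslant\rho\,\mathrm{opt}+2k\lambda W-\frac{\gamma_1W}{2}+\frac Wk=\rho\,\mathrm{opt}-\frac{\gamma_1}{4}W .$$

*Case 2: The stars that are neither thin nor $\kappa$-regular have weight at least $aW/2$.*

As $\kappa\leqslant\lambda$, each of them contains a client $u$ with $w_u-c_{vu}<\kappa\,w(K_v)$. By (3), $w_u\geqslant f_v\geqslant\lambda\,w(K_v)$. Attach one such client from each of these stars directly to $r$. The resulting tree $H'$ has length at most $\mathrm{opt}+\kappa W$.

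Let $L$ be the set of edges $ru$ with $u\in U$, now in $I$. Then $|L|=W$ and $|H'\cap L|\geqslant\lambda aW/2$. Lemma 3.1 guarantees
$$|T|\leqslant\rho\,\mathrm{opt}+2\kappa W-\gamma_2W\leqslant\rho\,\mathrm{opt}-\frac{\gamma_2}{2}W .$$

The lemma follows with $\kappa(a):=\kappa$ and $\delta(a):=\min\{\gamma_1/4,\gamma_2/2\}$. □

**Theorem 5.2**
*There is an absolute constant $\delta\in(0,1/100]$ such that, for every $\rho\geqslant 1$, a polynomial time $\rho$-approximation algorithm for the Steiner tree problem in general graphs yields a polynomial time $\max\{1,\rho-\delta\}$-approximation algorithm for covering instances.*

*Proof.* We describe five tests and show that on every instance one of them guarantees $|T|\leqslant\rho\,\mathrm{opt}-\delta W$. Since $W\geqslant\mathrm{opt}$, the theorem then follows from Lemma 2.1, applied to the combined test. Define the absolute constants
$$\kappa:=\kappa(1/100),\quad a:=\frac{\kappa^2}{20000},\quad\kappa':=\min\{\kappa,\kappa(a)\},\quad\Delta:=\Big\lceil\frac1{a\kappa'}\Big\rceil .$$
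The first two tests are those of Lemma 5.1 for $1/100$ and for $a$. Because of them we may assume:

- the clients that are not $\kappa$-regular have weight less than $W/100$;
- the clients that are not $\kappa'$-regular have weight less than $aW$.

For distinct clients $z,z'$ let $\omega(zz'):=\min\{w_z,w_{z'}\}$. We define a graph $M$ on $U$. It contains the edge $zz'$ if $\omega(zz')\geqslant\kappa\max\{w_z,w_{z'}\}$ and some non-terminal $v$ adjacent to both clients satisfies
$$f_v+c_{vz}+c_{vz'}\leqslant w_z+w_{z'}-\frac\kappa2\,\omega(zz').$$
Compute an inclusion-maximal subgraph $M'$ of $M$ with maximum degree at most $\Delta$. Let $S$ be the set of clients of degree $\Delta$ in $M'$. Every edge of $M$ that is missing from $M'$ has an end in $S$.

*Case 1: $w(S)\geqslant\kappa W/100$.*

The third test uses one double probe for each edge $zz'$ of $M'$, with $s:=\kappa'\omega(zz')/2$. The required star exists since $\kappa'\leqslant\kappa$. The mass of this probe is $\kappa'\omega(zz')$, and
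$$\sum_{e\in M'}\omega(e)\geqslant\frac12\sum_{z\in S}\Delta\kappa\,w_z\geqslant\frac{\Delta\kappa^2}{200}W. \tag{7}$$

Let $D:=\lceil\Delta/\kappa'\rceil$. If $z$ and $z'$ are $\kappa'$-regular and have different parents, their probe is $D$-fit. Indeed, both parents $v$ satisfy $f_v\geqslant s$. Each has at most $1/\kappa'$ children, and each child belongs to at most $\Delta$ probes.

The edges with an end that is not $\kappa'$-regular contribute at most $\Delta aW$ to the sum in (7). The edges inside $\kappa'$-regular stars contribute at most $W/\kappa'\leqslant\Delta aW$. Together this is at most $\Delta\kappa^2W/10000$, which is at most $2\%$ of the sum. So Lemma 4.2 applies. By (7), it saves a constant multiple of $W$.

From now on let $w(S)<\kappa W/100$. Call a client *clean* if it lies in a $\kappa$-regular star that is disjoint from $S$. The $\kappa$-regular stars that meet $S$ have weight at most $w(S)/\kappa<W/100$. So the clean clients have weight at least $0.98W$. Call a clean client $z$ with parent $v$ *tight* if $f_v+c_{vz}<(1+\kappa/2)w_z$.

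*Case 2: The tight clients have weight less than $W/100$.*

The fourth test uses one single probe for each client $z$, with $s:=\kappa w_z/2$. The total mass is $\kappa W/2$. If $z$ is clean and not tight, its parent is admissible and has at most $1/\kappa$ children. So the $\lceil1/\kappa\rceil$-fit probes carry at least $97\%$ of the mass. Again Lemma 4.2 saves a constant multiple of $W$.

*Case 3: The tight clients have weight at least $W/100$.*

Let $z$ be tight with parent $v$, and let $z'$ be another client in $K_v$. By regularity, $\omega(zz')\geqslant\kappa\,w(K_v)\geqslant\kappa\max\{w_z,w_{z'}\}$ and
$$f_v+c_{vz}+c_{vz'}<w_z+\frac\kappa2w_z+w_{z'}-\kappa\,w(K_v)\leqslant w_z+w_{z'}-\frac\kappa2\,\omega(zz').$$
Hence $zz'$ is an edge of $M$. As $K_v$ avoids $S$, it is also an edge of $M'$.

Call $X\subseteq U$ a *candidate* if it consists of a client $z$ and some of its neighbors in $M'$. We have just shown that the star of every tight client is a candidate. For each candidate $X$, consider the non-terminals $v$ that are adjacent to all of $X$ and satisfy $f_v\geqslant\kappa\,w(X)$. If there are any, let $v_X$ be one that minimizes $f_v+\sum_{u\in X}c_{vu}$. Let $L$ be the set of all edges $rv_X$. Each $z$ gives rise to at most $2^\Delta$ candidates, and for these $f_{v_X}\leqslant w_z$ by (3). So $L$ can be computed in polynomial time, and $|L|\leqslant2^\Delta W$.

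For every star $X=K_v$ of $H$ that contains a tight client, replace the edges at $v$ by the edges from $v_X$ to $r$ and to $X$. The vertex $v$ was eligible in the choice of $v_X$, so the total length does not increase, even if repeated edges are counted repeatedly. As $H$ is optimal and lengths are positive, no edge is repeated. We obtain an optimal tree $H'$ with
$$|L|\geqslant|H'\cap L|\geqslant\frac{\kappa W}{100}\geqslant\beta|L|,\qquad\text{where }\beta:=\frac{\kappa}{100\cdot2^\Delta}.$$
The fifth test is that of Lemma 3.1 for $L$ and $\beta$. It saves at least $\gamma(\beta)\kappa W/100$.

Each of the five tests is constructed from $I$ alone. We let $\delta$ be the minimum of their five constants and $1/100$. □

**Corollary 5.3**
*Unless* P = NP, *the threshold of covering instances is at most $\alpha-\delta$. If it is* NP-*hard to achieve a ratio $\sigma>1$ in covering instances, then it is* NP-*hard under Turing reductions to achieve the ratio $\sigma+\delta$ in general graphs.*

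*Proof.* If P ≠ NP, then $\alpha-\delta\geqslant96/95-1/100>1$ by [5]. Let $\rho$ tend to $\alpha$ from above in Theorem 5.2. For the second claim take $\rho=\sigma+\delta$. □

## 6 Graphs of Large Girth

The next result concerns uniformly quasi-bipartite instances that need not have a root.

**Theorem 6.1**
*Consider the instances in which $R$ and $V\setminus R$ are stable, all edges have length $1$, and every cycle has at least $g$ edges. A $\rho$-approximation algorithm for general graphs yields an algorithm with ratio $\max\{1,\rho-\delta\}+2/g$ for them. If $g\geqslant4/\delta$ and* P ≠ NP, *their threshold is at most $\alpha-\delta/2$.*

*Proof.* Fix a terminal $r$ and let $n:=\#R-1$. A Steiner tree with $k$ non-terminals has length $n+k$. We build a covering instance $I^*$ with unit lengths, root $r$ and clients $R\setminus\{r\}$. For each edge $vt$ of $G$ with $t\in R$, it has a non-terminal $(v,t)$. This vertex is adjacent to $r$ and to all clients other than $t$ that are neighbors of $v$ in $G$.

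Root an optimal tree of $G$ at $r$, and replace each non-terminal $v$ with parent $t$ by $(v,t)$. This shows that the optimum of $I^*$ is at most $\mathrm{opt}$. By Theorem 5.2, we find a flat tree in $I^*$ whose set $C$ of non-terminals satisfies $n+\#C\leqslant\max\{1,\rho-\delta\}\,\mathrm{opt}$.

Let $S$ be the set of all $v$ that occur in a pair of $C$. Consider a component of $G[R\cup S]$ that does not contain $r$, and suppose that each of its non-terminals $v$ occurs in only one pair $(v,t(v))$ of $C$. We walk through this component as follows. From a client with parent $(v,t(v))$ we go to $v$, and from $v$ we go to $t(v)$. Since $t(v)$ is not a child of $(v,t(v))$, the walk never turns back along the edge it has just used. So the component contains a cycle, and hence at least $g/2$ clients.

Consequently, at most $(\#C-\#S)+2n/g$ components avoid $r$. While there are several components, some further non-terminal has neighbors in two of them, and we add it to $S$. We end with a connected graph that has at most $\#C+2n/g$ non-terminals. Since $n\leqslant\mathrm{opt}$, any spanning tree of it has the claimed ratio. The bound on the threshold follows as in Corollary 5.3. □

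## 7 Concluding Remarks

The lower bound for set cover has played two roles. If P ≠ NP, encoding it in a covering instance cannot determine the threshold of the Steiner tree problem. Applied to the edges at the root, it strengthens every hardness result for covering instances. The constant $\delta$ depends on several nested applications of Lemma 2.2, and we have not tried to estimate it. We claim no better numerical ratio or lower bound.

The question of [9] is still open for uniformly quasi-bipartite instances in general. Our construction joins the copies at a single terminal, and it needs a constant fraction of a short tree to be incident with that terminal. Joining them at many terminals would allow one copy to borrow connectivity from the others. Theorem 6.1 restores the missing connections cheaply when lengths are equal and cycles are long. We do not know how to do so in the presence of many short cycles.

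It would suffice to show that quasi-bipartite instances have the same threshold as covering instances. By Corollary 5.3, they would then all be strictly easier than the general case, unless P = NP.
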